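# Maximizing influence in disjoint communities of unknown density

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Theoretical analysis of seeding without $p_w$
   - 1.1 Preliminaries
   - 1.2 Summary
   - 1.3 Communities of comparable size
   - 1.4 Concentration and coupling lemmas
   - 1.5 General case: arbitrary community sizes
2. Seeding with more than $\sqrt n/\log n$ queries

## 1 Theoretical analysis of seeding without $p_w$

The ARISEN algorithm of Wilder, Immorlica, Rice and Tambe [13] picks $K$ seeds in a stochastic block model after very few queries. On disconnected communities with a fixed propagation probability, its approximation ratio approaches $1-1/e$. It must be told the within-community edge probability $p_w$.

We show that this input cannot be removed and determine what it is worth. Our results concern the same setting, with polynomially large communities of at least logarithmic expected degree.

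- If $p_w$ is unknown and community sizes differ by at most a known factor $R$, the best ratio valid for all $K$ is an explicit number $\alpha(R)$. It equals $1-1/e$ exactly when $R\le e/(e-1)$, and it decays like $1/\ln R$.
- If the sizes are unrestricted, no constant ratio is possible. The best ratio is $(1+o(1))\ln\ln K/\ln K$ as $K\to\infty$. The same formula describes the value of knowing $p_w$ approximately.

The impossibility results hold for every algorithm that makes $o(\sqrt n/\log n)$ queries, and this range is sharp for our hard instances. The matching algorithms have smaller query bounds than ARISEN.

### 1.1 Preliminaries

The $n$ nodes are split into communities $C_1,\dots,C_L$ of sizes $s_1\ge\dots\ge s_L$. The partition is hidden and is uniformly random given the sizes. Pairs within a community are joined independently with probability $p_w$, and pairs in different communities with probability $p_b$. A *query* names a node and returns its neighbors. Our lower bounds allow arbitrary adaptive queries. Our algorithms query only uniformly random nodes and neighbors of queried nodes.

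Influence follows the independent cascade model [9]. Each edge is *live* independently with probability $q$, and the seeds influence their components in the live graph. An algorithm chooses at most $K\le L$ seeds. Let $OPT$ be the expected influence of the best $K$ seeds chosen with knowledge of the graph, but not of the live edges. The *ratio* of an algorithm is its expected influence divided by $OPT$. Write
$$M=s_1+\dots+s_K,\qquad \mu=M/K,\qquad d_i=p_ws_i .$$
Three assumptions hold throughout.

**Assumption 1.** $s_L\ge n^c$ for a fixed $c>0$, and $p_ws_L>\ln s_L$. In particular, $d_i\ge c\ln n$ for all $i$.

**Assumption 2.** $p_b=0$, and $q\in(0,1]$ is fixed. A typical seed then reaches almost all of its own community and nothing else.

**Assumption 3.** The algorithm knows $n$, $K$ and a positive number $\rho\le\mu/n$. This is ARISEN's resolution parameter. Note that $K\rho\le M/n\le1$.

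In this setting, with $p_w=O(\log n/n)$ known, Theorem 1 of the supplement to [13] states that ARISEN has ratio at least $1-e^{-(1-\epsilon)}-\epsilon-1/K-o(1)$. Its query bound is $O(\epsilon^{-5}\rho^{-1}\log^3(1/(\epsilon\rho))\log^6n)$.

An instance has *fixed shape* if $K$, $L$, all $s_i/n$ and $np_w/\ln n$ are constants, while $n\to\infty$ through the multiples of some integer. All our hard instances have fixed shape, so they satisfy every condition that [13] places on the network. The algorithms of Section 1 do not need fixed shape.

We use two standard facts about $X\sim\mathrm{Bin}(k,p)$. The Chernoff bound [7] gives $\Pr[|X-kp|\ge\gamma kp]\le2e^{-\gamma^2kp/3}$ for $0<\gamma<1$. Le Cam's inequality [10] says that $X$ is within total variation distance $kp^2$ of $\mathrm{Poisson}(kp)$.

Let $r=\lceil\ln\ln n\rceil$. A node is *valid* if its degree is at least $r$. Its *score* $D(v)$ is then the average degree of its $r$ lowest-numbered neighbors. Other nodes have score $0$. A score costs at most $r+1$ queries. A community is *hit* if it contains a valid seed.

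The next two lemmas are proved in Section 1.4. Their error terms depend only on $n$, $c$ and $q$.

**Lemma 1.** *There is $\eta=o(1)$ such that, with probability $1-o(1)$, the following holds for all $i$. At least $(1-\eta)s_i$ nodes of $C_i$ are valid, and each of them satisfies $|D(v)/d_i-1|\le\eta/2$.*

**Lemma 2.** *Every algorithm has expected influence at least $(1-o(1))\sum_is_i\Pr[C_i\text{ is hit}]-o(1)$. Moreover, $(1-o(1))M\le OPT\le M$.*

When analyzing an algorithm in Section 1, we fix a graph satisfying Lemma 1 and put $\hat s(v)=D(v)/((1+\eta/2)p_w)$. Then
$$(1-\eta)s_i\le\hat s(v)\le s_i\qquad\text{for every valid }v\in C_i. \tag{1}$$
An algorithm without $p_w$ cannot compute $\hat s$, but it can compute ratios of its values.

### 1.2 Summary

**The role of $p_w$**

Degrees reveal the *relative* sizes of communities, and sampling reveals the fraction of nodes in communities of each relative size. Neither reveals *how many* communities there are. If every community is split into $B$ equal parts and $p_w$ is multiplied by $B$, local observations are essentially unchanged. The right allocation of seeds does change. It should favor the highest-degree nodes if these form many communities, and should spread out if they form few.

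**Earlier work**

Wilder et al. [13] and Eckles et al. [3] prove query lower bounds for influence maximization on general graphs. Balkanski et al. [2] use community structure to choose seeds from samples of cascades. Abbe and Sandon [1] show that communities can be recovered without the model parameters when the whole graph is visible. We know of no earlier determination of the optimal ratio for local seeding when $p_w$ is unknown.

Several of our tools have precedents. Coupling a short exploration with a forest is a standard lower-bound method [6], and Kanade et al. [8] prove birthday-type lower bounds for estimating the size of a graph. Weighting nodes by inverse community size is ARISEN's idea.

Logarithmically spread thresholds come from online search and robust pricing [4, 5], and the pricing problem has optimal ratio $1/(1+\ln R)$. The formula closest to ours is due to Ma and Simchi-Levi [11], whose ratio for online matching with several prices also passes from $1-1/e$ to about $1/\ln R$. A $\log/\log\log$ barrier caused by an unknown scale appears in the secretary problem of unknown length [12].

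**Proof overview: lower bounds**

We construct several instances with the same degree classes. In instance $\theta$, class $\theta$ consists of about $K$ communities. Higher classes contain too few nodes to matter, and lower classes have smaller communities. An algorithm cannot identify $\theta$, so a single division of its budget must serve every instance. One construction, with two choices of parameters, gives both lower bounds.

**Proof overview: algorithms**

Each seed independently guesses a scale. For comparable sizes, the guess is a threshold on the score. The difficulty is that seeds with different thresholds can land in the same community, and a potential function accounts for this loss. For arbitrary sizes, each seed is the best of $h$ random nodes, where $h$ is drawn with probability proportional to $1/h$.

### 1.3 Communities of comparable size

For $R\ge1$ and $0<z<1$, write $\ell(z)=-\ln(1-z)$ and
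$$\Psi(z)=\int_1^\infty\frac{\max\{\ell(z),\,z\min(t,R)\}}{t^2}\,dt=\ell(z)+z\max\Big\{0,\ln\frac{Rz}{\ell(z)}\Big\}. \tag{2}$$
The integral shows that $\Psi$ increases strictly and continuously from $0$ to $\infty$. Define $\alpha(R)$ by $\Psi(\alpha(R))=1$. Then $\alpha(R)=1-1/e$ if and only if $R\le e/(e-1)$, and $\alpha(R)\sim1/\ln R$ as $R\to\infty$.

| $R$ | $1$ to $1.58$ | $2$ | $10$ | $100$ |
|---|---|---|---|---|
| $\alpha(R)$ | $0.63$ | $0.56$ | $0.30$ | $0.18$ |

**Theorem 1.** *Under Assumptions 1–3, fix $R\ge1$ and $0<\epsilon<1/3$.*

*(a) There is an algorithm, given $R$ but not $p_w$, with ratio at least $\alpha(R)-\epsilon-o(1)$ on every instance with $s_1\le Rs_L$. It makes $O(\epsilon^{-1}\rho^{-1}\log(2R)\log\log n)$ queries.*

*(b) For every sufficiently large $K$, there is a finite family of fixed-shape instances, with $s_1\le Rs_L$ and a common constant $\rho$, such that the following holds. For large $n$, any algorithm that knows the family and makes $o(\sqrt n/\log n)$ queries has ratio at most $\alpha(R)+\epsilon$ on some member.*

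For $R=1$ the family has just one member. So ARISEN's constant $1-1/e$ cannot be improved in this query range even when $p_w$ is known.

*Proof.* We begin with (a). Increasing $R$ if necessary, assume $R\ge e/(e-1)$. Put
$$\alpha=\alpha(R),\qquad x=\ell(\alpha),\qquad t_0=x/\alpha .$$
The function $\varphi(y)=y/(1-e^{-y})=\frac y2+\frac y2\coth\frac y2$ is increasing and convex, with $\varphi(0)=1$. By (2), $x\le1$. Hence $1\le t_0=\varphi(x)\le e/(e-1)\le R$, and $x+\alpha\ln(R/t_0)=1$. Step 2 below therefore describes a probability distribution.

> **Algorithm 1 (random thresholds).** Let $H=\lceil(3+\ln R)/(\epsilon K\rho)\rceil$.
>
> **Step 1.** Sample $H$ uniform nodes and let $m$ be their smallest positive score. If there is none, set $m=\infty$ and stop.
>
> **Step 2.** Draw $K$ independent thresholds from the distribution with an atom of mass $x$ at $m$ and density $\alpha/t$ on $[t_0m,Rm]$.
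>
> **Step 3.** For each threshold $t$, sample up to $H$ uniform nodes. Accept a node $v$ with probability $t/D(v)$ if $D(v)\ge t$, and reject it otherwise. Seed the first accepted node, if any.

The algorithm makes at most $(K+1)H(r+1)$ queries, which gives the stated bound. Its output is unchanged if all scores are multiplied by a constant, so we analyze it with $\hat s$ in place of $D$.

**Analysis of Step 1**

Let $Y$ be the number of valid nodes with score below $m$. If $Y\ge k$, then the sample missed the $k$ lowest-scoring valid nodes. Hence
$$\mathbb E[Y]\le\sum_{k=1}^n(1-k/n)^H\le n/H. \tag{3}$$
Now condition on a finite value of $m$. By (1), $Rm\ge(1-\eta)Rs_L\ge(1-\eta)s_1$.

**Analysis of Steps 2 and 3**

For $t\ge m$, define
$$w_t(i)=(1-\eta)\sum_{v\in C_i:\ \hat s(v)\ge t}\frac1{\hat s(v)},\qquad w_t=\sum_iw_t(i).$$
By (1), $0\le w_t(i)\le1$. Also, $w_t(i)=0$ if $s_i<t$, and $w_t(i)=w_m(i)$ if $(1-\eta)s_i\ge t$.

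Let $b_t$ be the probability that threshold $t$ produces a seed. The probability that it produces a seed in $C_i$ is $P_t(i)=b_tw_t(i)/w_t$, interpreted as $0$ if $w_t=0$. Each trial succeeds with probability at least $tw_t/n$, so
$$(1-b_t)w_t\le w_te^{-Htw_t/n}\le\frac n{Ht}. \tag{4}$$

For $t\in[t_0m,Rm]$, let
$$X_i(t)=xKP_m(i)+\int_{t_0m}^t\alpha KP_\tau(i)\frac{d\tau}\tau,\qquad\Phi(t)=\sum_i\min(s_i,t)\big(1-e^{-X_i(t)}\big).$$
Each of the $K$ independent attempts puts a valid seed in $C_i$ with probability $X_i(Rm)/K$. Therefore
$$\sum_is_i\Pr[C_i\text{ is hit}\mid m]\ge\Phi(Rm).$$

We bound the initial value of $\Phi$ and then its growth. For $t>0$, let $N(t)=\sum_{i:s_i\ge t}w_m(i)$. This function is nonincreasing and equals $w_m>0$ on $(0,m]$.

**Claim 1.** $\Phi(t_0m)\ge\alpha b_m\int_0^{t_0m}\min(K,N(t))\,dt$.

*Proof.* Put $u=K/w_m$. Since $b_mw_m(i)\le1$, concavity gives $1-e^{-X_i(t_0m)}\ge b_mw_m(i)(1-e^{-xu})$. Thus
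$$\Phi(t_0m)\ge b_m(1-e^{-xu})\int_0^{t_0m}N(t)\,dt.$$
If $u\ge1$, then $1-e^{-xu}\ge\alpha$ and the claim follows.

Suppose $u<1$. Write $\int_m^{t_0m}\min(K,N(t))\,dt=zKm$, where $0\le z\le t_0-1$. It suffices to show that
$$(1-e^{-xu})(1/u+z)\ge\alpha(1+z).$$
Both sides are affine in $z$, so we check the endpoints. At $z=0$, concavity gives $1-e^{-xu}\ge u\alpha$. At $z=t_0-1$, the right side equals $x$ and the inequality becomes $\varphi(xu)\le1+(t_0-1)u$. This holds because $\varphi$ is convex, $\varphi(0)=1$ and $\varphi(x)=t_0$. □

**Claim 2.** $\Phi'(t)\ge\alpha b_t\min(K,w_t)$ for all but finitely many $t\in[t_0m,Rm]$.

*Proof.* The function $\Phi$ is continuous and piecewise smooth. Communities with $s_i<t$ have $P_t(i)=0$ and do not contribute to its derivative. So
$$\Phi'(t)=\sum_{i:s_i>t}\Big[\big(1-e^{-X_i(t)}\big)+e^{-X_i(t)}\,\alpha KP_t(i)\Big].$$
The claim is immediate if $w_t=0$. Otherwise, note that each bracket is a convex combination of $1$ and $\alpha KP_t(i)$. It is therefore at least
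$$\min\{1,\alpha KP_t(i)\}\ge b_tw_t(i)\min\{1,\alpha K/w_t\}.$$
Summing over $i$ gives $b_t\min(w_t,\alpha K)\ge\alpha b_t\min(K,w_t)$. □

Integrate Claim 2 and add Claim 1. By (4) and $N(t)\le w_m$, replacing every $b_t$ by $1$ increases the resulting bound by at most $(t_0+\ln R)n/H\le(2+\ln R)n/H$.

Both $N(t)$ and, for $t\ge m$, $w_t$ are at least $N(t/(1-\eta))$. Since $Rm\ge(1-\eta)s_1$, a change of variables gives
$$\Phi(Rm)+\frac{(2+\ln R)n}H\ \ge\ \alpha(1-\eta)\int_0^{s_1}\min(K,N(t))\,dt\ \ge\ \alpha(1-\eta)\sum_{i\le K}s_iw_m(i).$$
The last step uses $\min(K,N(t))\ge\sum_{i\le K:\,s_i\ge t}w_m(i)$.

By (1), $s_iw_m(i)$ is at least $1-\eta$ times the number of nodes of $C_i$ with score at least $m$. Consequently
$$\sum_is_i\Pr[C_i\text{ is hit}\mid m]\ge\alpha(1-\eta)^2\big((1-\eta)M-Y\big)-\frac{(2+\ln R)n}H.$$
This also holds when $m=\infty$, since the right side is then negative. Take expectations, using (3) and $(3+\ln R)n/H\le\epsilon M$. The result is at least $(\alpha(1-\eta)^3-\epsilon)M$. Lemmas 1 and 2 now give (a).

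**The hard instances**

Fix integers $K,B\ge2$ and rationals $1=\sigma_0<\dots<\sigma_J$. Put
$$K'=B^J\lceil K/B^J\rceil,\qquad Z=\sum_{j=0}^J\sigma_jB^{-j}.$$
For $\theta\in\{0,\dots,J\}$, *instance $\theta$* has classes $0,\dots,J$. Class $j$ consists of
$$K'B^{\theta-j}\ \text{ communities of size }\ s_{j,\theta}=\frac{\sigma_jn}{ZK'B^\theta},\qquad\text{and}\qquad p_w=\frac{2ZK'B^\theta\ln n}n.$$
We take $n$ divisible by a constant that makes all sizes integers.

Class $j$ contains $n\sigma_jB^{-j}/Z$ nodes and has $p_ws_{j,\theta}=2\sigma_j\ln n$. Neither quantity depends on $\theta$. The instances have fixed shape and satisfy Assumption 1, and any small enough constant $\rho$ is valid for all of them. In instance $\theta$, class $\theta$ has $K'\ge K$ communities, so $M\ge Ks_{\theta,\theta}$.

The next lemma is proved in Section 1.4.

**Lemma 3.** *Suppose an algorithm knows this family, is not told $\theta$, and makes $o(\sqrt n/\log n)$ queries. For each $n$ there are $\xi_0,\dots,\xi_J\ge0$ with $\sum_j\xi_j\le1$ such that, for every $\theta$, its ratio on instance $\theta$ is at most*
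$$\sum_{j<\theta}\frac{\sigma_j}{\sigma_\theta}\xi_j+\chi(\xi_\theta)+\frac{K'}K\sum_{j>\theta}\frac{\sigma_j}{\sigma_\theta}B^{\theta-j}+o(1),$$
*where $\chi(\xi)=\min\{\xi,\ \frac{K'}K(1-(1-1/K')^{K\xi})\}$.*

**Bounding the ratio**

We now prove (b), for the original value of $R$. Let $z=\alpha(R)+\epsilon/2$, and choose a rational $\kappa$ with $1<\kappa<\Psi(z)$. Set $\sigma_j=\kappa^j$, and let $J$ be the largest integer with $\kappa^J\le R$. Choose $B$ with $2R/(B-1)\le\epsilon/8$.

As $K\to\infty$, we have $K'/K\to1$. So for all large $K$, both $K'\le2K$ and $\chi(\xi)\le1-e^{-\xi}+\epsilon/8$ on $[0,1]$.

Suppose that $n$ is large and the ratio exceeds $\alpha(R)+\epsilon$ on every instance. Lemma 3 then gives
$$\sum_{j<\theta}\frac{\sigma_j}{\sigma_\theta}\xi_j+1-e^{-\xi_\theta}\ge z\qquad\text{for all }\theta .$$
Taking $\theta=0$ shows that $\xi_0\ge\ell(z)$. Since $1-e^{-\xi}\le\xi$, we also have $\sum_{j\le\theta}\sigma_j\xi_j\ge z\sigma_\theta$ for every $\theta$.

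For $t\ge1$, let $W(t)=\sum_{j:\sigma_j\le t}\sigma_j\xi_j$. The largest $\sigma_j\le t$ is at least $\min(t,R)/\kappa$. Hence $W(t)\ge\max\{\ell(z),z\min(t,R)\}/\kappa$, and
$$1\ge\sum_j\xi_j=\int_1^\infty\frac{W(t)}{t^2}\,dt\ge\frac{\Psi(z)}\kappa>1.$$
This contradiction proves (b). □

### 1.4 Concentration and coupling lemmas

Put $\gamma=r^{-1/3}$.

*Proof of Lemma 1.* Condition on the partition and on the neighborhood of a valid node $v\in C_i$. The total degree of its $r$ selected neighbors is a variable $X\sim\mathrm{Bin}(r(s_i-r-1),p_w)$ plus a term between $0$ and $r^2$. Here $\mathbb E[X]=(1-o(1))rd_i$ and $r^2=o(rd_i)$. By the Chernoff bound, $X$ has relative error at most $\gamma$ except with probability $2e^{-\Omega(r^{1/3}\ln n)}=n^{-\omega(1)}$. A union bound over $v$ proves the statement about scores.

Suppose at least $\gamma s_i$ nodes of $C_i$ are not valid. Then some set $S\subseteq C_i$ of size $\lceil\gamma s_i\rceil$ has fewer than $r|S|$ edges to $C_i\setminus S$. For a fixed $S$, the expected number of these edges is at least $|S|d_i/2$. So such a set exists with probability at most $2^{s_i}\cdot2e^{-\gamma s_id_i/24}=n^{-\omega(1)}$. A union bound over $i$ finishes the proof. □

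*Proof of Lemma 2.* The live graph on $C_i$ is an Erdős–Rényi graph with edge probability $qp_w$. Counting spanning trees, the expected number of its components of size $k\le s_i/2$ is at most
$$\binom{s_i}kk^{k-2}(qp_w)^{k-1}(1-qp_w)^{k(s_i-k)}\le\frac{(eqd_i\,e^{-qd_i/2})^k}{qp_w}\le\frac nq\,n^{-qck/4}$$
for large $n$. The sum over all $i$ and all $k\ge qr/2$ is $n^{-\omega(1)}$.

Next consider splits of $C_i$ into two parts, each of size at least $\gamma s_i$. The probability that some such split has no live crossing edge is at most $2^{s_i}e^{-q\gamma s_id_i/2}=n^{-\omega(1)}$. Thus, except with probability $n^{-\omega(1)}$, every node with at least $qr/2$ live edges reaches at least a $1-\gamma$ fraction of its community.

Given the graph and the seeds, a valid seed has at least $qr/2$ live edges with probability $1-o(1)$. Apply this to one valid seed in each hit community. The exceptional event costs at most $n\cdot n^{-\omega(1)}$ in expectation, which proves the first statement.

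Seeding a valid node in each of $C_1,\dots,C_K$ gives $OPT\ge(1-o(1))M$. The bound $OPT\le M$ holds because $p_b=0$. □

*Proof of Lemma 3.* Tell the algorithm the node set $V_j$ of each class. These sets have the same distribution in all instances. We may assume that the algorithm never repeats a query and that it queries every seed. Since $K$ is fixed, the total number of queries is still at most some $Q=o(\sqrt n/\log n)$.

Call a node *seen* once it has been queried or returned as a neighbor. Regard each community as a set of slots, and assign nodes to slots only when they are seen. A query to $v\in V_j$ can be answered as follows.

1. If $v$ is unseen, put it in a uniformly random free slot of class $j$.
2. Join $v$, with probability $p_w$ each, to the other seen but unqueried nodes of its community.
3. Join $v$, with probability $p_w$ each, to the free slots of its community. Fill the selected slots with uniformly random unseen nodes of $V_j$.

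Edges to previously queried nodes are already known. This procedure generates exactly the required distribution.

Compare it with an *ideal* process. In step 1, an unseen $v$ receives a uniformly random community of class $j$. Step 2 is omitted. In step 3, $v$ is joined to $\mathrm{Poisson}(2\sigma_j\ln n)$ uniformly random unseen nodes of $V_j$, or to all of them if too few remain. These nodes inherit the community of $v$.

Suppose the two processes agree so far and $S$ nodes have been seen, counting $v$. The three steps can be coupled with respective failure probabilities at most
$$S/|V_j|,\qquad Sp_w,\qquad Sp_w+s_{j,\theta}\,p_w^2 .$$
The last bound accounts for the occupied slots and uses Le Cam's inequality. The sum is $O((S\log n+\log^2n)/n)$. The ideal process sees $O(Q\log n)$ nodes in expectation. Hence the processes ever disagree with probability $O(Q^2\log^2n/n)=o(1)$.

In the ideal process, the answers depend neither on $\theta$ nor on the assigned communities. Let $K\xi_j$ be the expected number of seeds in $V_j$ in that process. It is the same for all $\theta$.

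The revealed graph is a forest. Given the answers and the seeds, its trees have independent uniform communities within their classes. So the expected number of seeded communities of class $j$ is at most $K\xi_j$, and at most $K'B^{\theta-j}$. For $j=\theta$, Jensen's inequality also bounds it by $K'(1-(1-1/K')^{K\xi_\theta})$.

Influence is at most the total size of the seeded communities. In the real process its expectation is therefore at most
$$\sum_{j<\theta}K\xi_js_{j,\theta}+K\chi(\xi_\theta)s_{\theta,\theta}+\sum_{j>\theta}K'B^{\theta-j}s_{j,\theta}+o(n).$$
Divide by $OPT\ge(1-o(1))Ks_{\theta,\theta}=\Omega(n)$. □

### 1.5 General case: arbitrary community sizes

We now drop the bound on $s_1/s_L$ and allow partial knowledge of the density. The algorithm is told that $p^+/\Delta\le p_w\le p^+$, where $\Delta=\infty$ means that it is told nothing. The optimal ratio is governed by
$$\Lambda=\min\{K,\ \Delta,\ 1/(K\rho)\}.$$

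**Theorem 2.** *Under Assumptions 1–3, for every $\epsilon\in(0,1)$ there is $\Lambda_0$ such that the following hold whenever $\Lambda\ge\Lambda_0$.*

*(a) There is an algorithm making $O_\epsilon(\rho^{-1}\log\Lambda\,\log\log n)$ queries whose ratio, for large $n$, is at least*
$$(1-\epsilon)\frac{\ln\ln\Lambda}{\ln\Lambda}.$$
*Here $K$, $\Delta$ and $\rho$ may depend on $n$.*

*(b) For fixed $K$, $\Delta$ and $\rho$, there is a finite family of fixed-shape instances, consistent with these values and a common $p^+$, such that the following holds. For large $n$, any algorithm that knows the family and makes $o(\sqrt n/\log n)$ queries has, on some member, ratio at most*
$$(1+\epsilon)\frac{\ln\ln\Lambda}{\ln\Lambda}.$$

Taking $\Delta=\infty$ and $\rho\le1/K^2$ gives the ratio $\ln\ln K/\ln K$ announced at the start.

*Proof.* Write $\lambda=\ln\Lambda$.

**Updated choice of hard instances**

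Use the construction of Section 1.3 with
$$A=\lceil\ln\lambda\rceil,\qquad B=A\lceil\lambda\rceil,\qquad J=\lfloor\lambda/\ln B\rfloor,\qquad\sigma_j=A^j.$$
Since $B^J\le\Lambda$, the values of $p_w$ lie within a factor $\Delta$ of each other, and $K'\le2K$. For large $\Lambda$ we have $Z\le2$ and $A^J\ge4$. So in every instance
$$\frac Mn\ge\frac K{ZK'}\Big(\frac AB\Big)^J\ge\frac1\Lambda\ge K\rho,$$
and the given $\rho$ is valid.

By Lemma 3, the ratio on instance $\theta$ is at most $\sum_{j\le\theta}\xi_jA^{j-\theta}+4/\lambda+o(1)$. Its average over $\theta$ is at most
$$\frac1{(J+1)(1-1/A)}+\frac4\lambda+o(1).$$
As $\Lambda\to\infty$, the sum of the first two terms is asymptotic to $\ln\lambda/\lambda$. This proves (b).

**Finding a range of scales**

For (a), it suffices to obtain ratio $(1-9\epsilon-o(1))\ln\lambda/\lambda$ for each fixed $\epsilon<1/10$, and then rescale $\epsilon$. Take $n$ large enough that $\eta\le\epsilon$.

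Let $\pi$ be the fraction of nodes with $\hat s(v)\ge(1-3\epsilon)\mu$. Among $C_1,\dots,C_K$, those smaller than $(1-2\epsilon)\mu$ contain at most $(1-2\epsilon)M$ nodes. The others contain at least $2\epsilon M$ nodes, and by (1) all their valid nodes are counted in $\pi$. Thus
$$\pi\ge\epsilon M/n\ge\epsilon K\rho. \tag{5}$$

**Lemma 4.** *From $O_\epsilon(1/\rho)$ scores one can compute a number $g\ge\epsilon K\rho$ such that, with probability at least $1-2\epsilon$,*
$$g\le\pi\qquad\text{and}\qquad16\Lambda g\ge\epsilon M/n. \tag{6}$$

*Proof.* By (5), replacing $g$ by $\max(g,\epsilon K\rho)$ preserves (6), so we only need to arrange (6). We use samples of $\lceil48\ln(2/\epsilon)/\rho\rceil$ uniform nodes. By the Chernoff bound, such a sample estimates the density of any fixed set of at least $\rho n/4$ nodes within a factor $2$, with probability at least $1-\epsilon$. Each case below uses at most two such events.

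*Case 1: $\Lambda=1/(K\rho)$.* Take $g=\epsilon K\rho$.

*Case 2: $\Lambda=K$.* Let $D^*$ be the highest score in a first sample, and let $U=\{v:D(v)\ge(1-\epsilon)D^*\}$. With probability at least $1-\epsilon$, that sample contains a valid node of $C_1$. In that event, (1) shows that $U$ contains all valid nodes of $C_1$, and that every $v\in U$ has $\hat s(v)\ge(1-\epsilon)(1-\eta)s_1\ge(1-3\epsilon)\mu$. Hence
$$\frac\rho2\le\frac M{2Kn}\le\frac{|U|}n\le\pi.$$
Let $g$ be half the frequency of $U$ in a second sample. If that estimate is accurate, then $M/(8Kn)\le g\le\pi$.

*Case 3: $\Lambda=\Delta$.* The computable quantity $\tilde s(v)=D(v)/(2p^+)$ lies in $[s_i/(4\Delta),s_i]$ for valid $v\in C_i$. Let $F(t)$ be the fraction of a sample with $\tilde s(v)\ge t$, and put
$$\hat u=\max_{t>0}\min\{F(t),\,Kt/n\}.$$
Assume that the sample is accurate for the following two sets.

The first set is $C_1\cup\dots\cup C_K$. It contains every node with $\tilde s(v)>\mu$, so $F(t)\le2M/n$ for $t>\mu$. Since $Kt/n\le M/n$ for $t\le\mu$, we get $\hat u\le2M/n$.

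The second set consists of the valid nodes in communities of size at least $\mu/2$. It has at least $(1-\eta)M/2\ge M/4$ members. Taking $t=\mu/(8\Delta)$ gives $\hat u\ge M/(8\Delta n)$.

By (5), $g=\epsilon\hat u/2$ satisfies (6). □

**Choosing the seeds**

> **Algorithm 2 (best of a random number of samples).**
>
> **Step 1.** Compute $g$ as in Lemma 4.
>
> **Step 2.** Set $h_0=\lceil\epsilon/(16\Lambda g)\rceil$, $\ h_1=\lceil16\Lambda\lambda/\epsilon^2\rceil h_0$, and $\nu=\big(\sum_{h=h_0}^{h_1}1/h\big)^{-1}$.
>
> **Step 3.** Repeat $K$ times independently: draw $h\in\{h_0,\dots,h_1\}$ with probability $\nu/h$, sample $h$ uniform nodes, and seed the one with the highest score. Break ties by node number.

Since $g\ge\epsilon K\rho$ and $\Lambda\le1/(K\rho)$, we have $Kh_1=O_\epsilon(\lambda/\rho)$. This gives the query bound. Also,
$$\lambda\le1/\nu\le\lambda+\ln\lambda+O_\epsilon(1). \tag{7}$$

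Condition on (6), and let $y=\max(g,\epsilon M/n)$. Then $y\le\pi$ and $g\le y\le16\Lambda g$.

Rank the nodes by decreasing score. The rank of a seed is distributed as $\lceil nu\rceil$, where $u$ is the minimum of $h$ uniform variables on $[0,1]$. Averaged over $h$, the density of $u$ is
$$\psi(u)=\nu\sum_{h=h_0}^{h_1}(1-u)^{h-1}=\frac\nu u\Big[(1-u)^{h_0-1}-(1-u)^{h_1}\Big].$$
For $u\in[y/\lambda,y]$, we have $(h_0-1)u\le\epsilon$ and $h_1u\ge1/\epsilon$. On this interval, therefore,
$$(1-2\epsilon)\nu/u\le\psi(u)\le\nu/u. \tag{8}$$

Take $\Lambda_0$ large enough that $\epsilon^2\lambda>1$. Call a seed *counted* if $y/(\epsilon^2\lambda)\le u\le y$. Since $y\le\pi$ and $\pi n$ is an integer, a counted seed has rank at most $\pi n$. It is therefore valid, and its community has size at least $(1-3\epsilon)\mu$.

Let $X_i$ be the expected number of counted seeds in $C_i$. By (7) and (8), one repetition selects a given node as a counted seed with probability at most $\epsilon^2/(yn)\le\epsilon/M$. Summing this over $C_i$, and separately integrating (8), gives
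$$X_i\le\epsilon s_i/\mu,\qquad\sum_iX_i\ge(1-2\epsilon)K\nu\ln(\epsilon^2\lambda).$$
For every community with $X_i>0$,
$$s_i\Pr[C_i\text{ is hit}]\ge s_i(1-e^{-X_i})\ge\frac{X_i}{1/s_i+X_i/s_i}\ge\frac{\mu X_i}{1/(1-3\epsilon)+\epsilon}\ge(1-4\epsilon)\mu X_i.$$
The sum over $i$ is at least $(1-6\epsilon)M\nu\ln(\epsilon^2\lambda)$. By (7), this is at least $(1-7\epsilon)M\ln\lambda/\lambda$ once $\Lambda_0$ is large enough.

Finally, multiply by the success probabilities in Lemmas 1 and 4, and apply Lemma 2. Its additive error is negligible because $M\ge n^c$ and $\lambda\le\ln n$. This proves (a). □

## 2 Seeding with more than $\sqrt n/\log n$ queries

On fixed-shape instances, the query range in Theorems 1(b) and 2(b) cannot be enlarged. Just above it, the usual birthday test tells whether two nodes share a community, and the whole loss disappears.

**Theorem 3.** *Let $Q=\tau\sqrt n/\ln n$ with $\tau\to\infty$. There is an algorithm, given only $n$, $K$ and $Q$, that makes at most $Q$ queries and has ratio $1-o(1)$ on every fixed-shape instance satisfying Assumptions 1 and 2.*

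*Proof.* By using fewer queries, we may assume $\tau\le\ln n$. Sample $T=\lfloor\sqrt\tau\rfloor$ nodes and compute their scores. From each, run a separate breadth-first search of up to $b=\lfloor Q/(2T)\rfloor$ queries. Group the valid samples, merging two whenever their searches see a common node. Take one representative of each group, and seed the $K$ representatives with the highest scores. For large $n$ this uses at most $Q$ queries.

With probability $1-o(1)$, every community contains a valid sample. Searches in different communities never meet. By (1) and Lemma 2, it remains to show that, with probability $1-o(1)$, every two searches in the same community meet.

Consider one search in $C_i$. Call a query *bad* if the search has seen at most $s_i/2$ nodes and the query reveals fewer than $d_i/4$ new ones. Given the past, this has probability at most $\zeta=2e^{-d_i/24}$. The probability that, for some $k\ge1$, at least half of the first $k$ queries are bad is at most $\sum_{k\ge1}2^k\zeta^{k/2}=n^{-\Omega(1)}$.

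Outside this event, the search has seen at least $\min(kd_i/8,s_i/2)=kd_i/8$ nodes after $k\le b$ queries. It therefore completes all $b$ queries and leaves a set $U$ of $\Omega(b\log n)$ seen but unqueried nodes.

Now expose a second search in $C_i$. Until it meets the first, the pairs between its next queried node and $U$ are unexamined. So the probability that it completes $b$ queries without meeting the first is at most
$$(1-p_w)^{b|U|}\le\exp\big(-\Omega(b^2\log^2n/n)\big)=e^{-\Omega(\tau)}.$$
There are at most $\tau$ pairs of searches, so the total failure probability is at most $\tau(e^{-\Omega(\tau)}+n^{-\Omega(1)})=o(1)$. □

The lower bounds of Section 1 also apply to any larger model that contains our hard instances, including the model of [13] with $p_b\ge0$. We have not determined the optimal ratios without $p_w$ when $p_b>0$ or when $q\to0$.
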